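# All-or-Nothing Rank Breaking: Limits of Higher-Order Comparisons for Rank Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-breaking replaces the likelihood of a partial ranking by a sum of terms that each involve a few items. Khetan and Oh optimized the weights of pairwise terms, suggested that these lose a factor of about $p$ on position-$p$ rankings, and proposed higher-order terms as a gradual route to maximum likelihood. We show that for such rankings the route is a single jump. Under the Plackett–Luce model, unbiased terms on $p-1$ items give exactly the same optimal asymptotic covariance as pairs, at every value of the utilities. Terms on $p$ items attain the Cramér–Rao bound. If the biases of different terms may cancel, the threshold moves by exactly one, provided each user is offered at least $3p$ items. For arbitrary ordered partitions, unbiased $m$-item terms recover the information in the tied blocks of size less than $m$, and at most a logarithmic amount more per user. The lower bounds allow any smooth functional form and any data-driven weights.

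## 1 Introduction

Users who evaluate many alternatives rarely order all of them. They sort the alternatives into groups, and the likelihood of such an answer couples the utilities of all the items offered. Rank-breaking removes this coupling by working with small comparisons extracted from the answer.

Khetan and Oh [11] analyzed pairwise rank-breaking and showed that its error is governed by the number of *separators*, the items whose exact position is revealed. Their main example is the position-$p$ ranking, which reveals an unordered set of $p-1$ top items and the item in position $p$. They suggested that rank-breaking loses a factor $p$ there, up to logarithms [11, Section 3.2]. This figure compares an upper bound for their estimator with a Cramér–Rao bound, so it leaves open whether another rank-breaking does better. They also proposed breaking into higher-order comparisons, in order to cover the range between pairs and the maximum likelihood estimator (MLE) [11, Section 7]. We determine how much can be gained in this way.

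**Problem formulation.** There are $d$ items with utilities in
$$\Omega_b=\Big\{\theta\in\mathbb R^d:\ \textstyle\sum_i\theta_i=0,\ |\theta_i|\le b\Big\},$$
and we write $w_i=e^{\theta_i}$. User $j\in[n]$ is offered a set $S_j$ of $\kappa_j$ items. In the Plackett–Luce (PL) model, each offered item receives an independent exponential *arrival time* $Y_i$ of rate $w_i$, and the items are ranked in order of arrival. Users are independent.

We observe an ordered partition $X_j=(B_{j,1},\dots,B_{j,r_j})$ with predetermined block sizes $k_{j,a}$. The first block is the unordered set of the top $k_{j,1}$ items, the second contains the next $k_{j,2}$, and so on. Let $p_j=\kappa_j-k_{j,r_j}$ be the number of items above the last block. A separator is a singleton block other than the last. A position-$p$ ranking has block sizes $(p-1,1,\kappa_j-p)$.

**Rank-breaking.** We restrict only the number of utilities that one term may involve.

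**Definition 1.** An *order-$m$ rank-breaking* assigns to each user a function
$$\Psi_j(X_j;\theta)=\sum_{T\subseteq S_j,\ |T|\le m}\psi_{j,T}(X_j;\theta_T),$$
whose terms are smooth in $\theta_T$ and take values in $\mathbf 1^\perp\subset\mathbb R^d$. It is *unbiased* if $\mathbb E_\theta\Psi_j(X_j;\theta)=0$ for all $j$ and all $\theta\in\mathbb R^d$. It is *termwise unbiased* if this holds for every $\psi_{j,T}$ separately.

A term may depend on the whole observation, which allows arbitrary data-driven weights. It need not come from a likelihood. The gradient of the objective in [11] is termwise unbiased of order two, and the score of a composite likelihood with correctly specified $m$-item components is termwise unbiased of order $m$. Unbiasedness of the sum is the usual first-order condition for consistency. We impose it on each user, so that consistency does not depend on a particular mix of questions.

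**Algorithm.** The estimate $\widehat\theta\in\mathbf 1^\perp$ is a root of $\Psi=\sum_j\Psi_j$. To measure its accuracy, fix the design and repeat it $N$ times. At the true parameter $\theta^*$, put $J=-\mathbb E[\nabla\Psi]$. We call the rank-breaking *regular* if $J$ is invertible on $\mathbf 1^\perp$. For an unbiased regular rank-breaking, the implicit function theorem and the delta method show that the root near $\theta^*$ satisfies
$$\sqrt N(\widehat\theta-\theta^*)\Rightarrow\mathcal N(0,\Sigma),\qquad \Sigma=J^\dagger\,\mathbb E[\Psi\Psi^\top]\,(J^\dagger)^\top .$$
All our results concern $\Sigma$.

**Contributions.** Theorem 2 gives a lower bound for every termwise unbiased rank-breaking of arbitrary ordered partitions. Blocks with at least $m$ items contribute almost nothing at order $m$. Theorem 3 constructs a rank-breaking that extracts all the information in the smaller blocks. For position-$p$ rankings, Theorem 4 finds the exact optimum, both with and without cancellation between terms. Corollary 5 shows that the factor $p$ is unavoidable below the threshold and involves no logarithms.

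**Notations.** We write $w(C)=\sum_{i\in C}w_i$, and $C+i$ and $C-i$ for adding and removing an item. The vector $e_i$ is the $i$-th unit vector, $A^\dagger$ is the pseudoinverse, and $\succeq$ is the positive semidefinite order. We drop the index $j$ when discussing one user.

## 2 Information Matrices and the Comparison Graph

Let $R_a=B_a\cup\dots\cup B_r$ be the set of items that remain before block $a$. The likelihood factors as $\prod_{a<r}\mathbb P_\theta(B_a\mid R_a)$. The block scores
$$s_a=\nabla_\theta\log\mathbb P_\theta(B_a\mid R_a)$$
are martingale differences, and hence uncorrelated. Define
$$I_M=\sum_j\ \sum_{a<r_j:\ k_{j,a}\le M}\mathbb E\big[s_{j,a}s_{j,a}^\top\big],\qquad \ell_j(M)=\sum_{a<r_j:\ k_{j,a}\le M}k_{j,a},$$
with $I_M$ evaluated at $\theta^*$. Thus $I_1$ is the information in the separators and $\ell_j(1)$ is their number. The matrix $I=I_\infty$ is the Fisher information, and the MLE has covariance $I^\dagger$.

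The comparison graph joins two items if some user is offered both. At $\theta^*=0$, each $I_M$ is a weighted Laplacian on these edges, because
$$\mathbb E[s_as_a^\top]=\frac{\iota(k_a,|R_a|)}{\kappa(\kappa-1)}\sum_{i<i'\in S}(e_i-e_{i'})(e_i-e_{i'})^\top,\qquad \iota(k,K)=\frac{K(K-k)}{k}\Big(\sum_{t=K-k+1}^{K}\frac1t\Big)^2. \tag{1}$$
We verify this in Section 7.4.

For a given order $m$, we call a block $a<r$ *small* if $k_a<m$ and *large* otherwise. The last block is neither.

## 3 Main Results

### 3.1 Lower Bound on the Achievable Error

**Theorem 2.** *Let $\theta^*\in\Omega_b$ and $m\ge2$. There are positive semidefinite matrices $\mathcal E_j$ with*
$$\operatorname{Tr}\mathcal E_j\ \le\ \varepsilon_j\equiv(e^{2b}-1)^2\log\frac{\kappa_j}{\kappa_j-p_j}$$
*such that every regular, termwise unbiased rank-breaking of order $m$ satisfies*
$$\Sigma\ \succeq\ \Big(I_{m-1}+\sum_j\mathcal E_j\Big)^\dagger,\qquad \operatorname{Tr}\Sigma\ \ge\ \frac{(d-1)^2}{\sum_j\big(\ell_j(m-1)+\varepsilon_j\big)} .$$
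*One can take $\mathcal E_j=0$ if $\theta^*=0$, or if no large block of user $j$ lies below a small one.*

Suppose that $b$ is bounded, $p_j/\kappa_j$ is bounded away from one, and every user has a separator. On well-connected graphs, the squared error bound of [11] is of order $d^2\log d/\sum_j\ell_j(1)$. Here $\varepsilon_j=O(1)$, so the same effective sample size appears in our lower bound for all termwise unbiased pairwise methods. Raising the order changes it by at most a constant factor until the order exceeds the size of some tied block.

### 3.2 A Matching Construction

For a set $U$ of items, let
$$\mu(U)=\mathbb E\max_{i\in U}Y_i=\sum_{\emptyset\ne C\subseteq U}\frac{(-1)^{|C|-1}}{w(C)},\qquad \mu(\emptyset)=0,$$
and define
$$\phi_U(B;w)=\mu(U)-\mu(U\setminus B).$$
This function involves only $w_U$ and $B\cap U$. We will show that, given $R_a$, the mean of $\phi_U(B_a;w)$ is the same for all $U\subseteq R_a$ of size $k_a$. We therefore consider
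$$\Psi_j=\sum_{a<r:\ k_a\le M}\ \ \sum_{U\subseteq R_a,\ |U|=k_a}c_{a,U}(R_a)\,\phi_U(B_a;w),\qquad \sum_U c_{a,U}(R_a)=0, \tag{2}$$
with coefficient vectors $c_{a,U}(R_a)\in\mathbf 1^\perp$ that do not vary with $\theta$.

**Theorem 3.** *The function (2) is an unbiased rank-breaking of order $M$, and it can be regrouped as a termwise unbiased rank-breaking of order $M+1$. For every $\theta^*$ at which $I_M$ is invertible on $\mathbf 1^\perp$, some choice of coefficients makes it regular with $\Sigma=I_M^\dagger$.*

The optimal coefficients are smooth in $\theta^*$, and (2) is unbiased for all admissible coefficients. They can therefore be computed from a consistent pilot estimate without changing $\Sigma$.

The case $M=2$ already goes beyond the known pairwise methods. An unordered top-two set has no separator, so the estimator of [11] discards it. Equation (2) attains the Cramér–Rao bound on such data using terms on two items.

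### 3.3 The Exact Price of Rank Breaking for Position-$p$ Ranking

We say that a class of rank-breakings has *optimal covariance* $\Sigma_0$ if every regular member satisfies $\Sigma\succeq\Sigma_0$ and some member attains equality.

**Theorem 4.** *Suppose every user gives a position-$p$ ranking, with $3\le p<\kappa_j$, and the comparison graph is connected. The following hold at every $\theta^*$.*

1. *Termwise unbiased rank-breakings of order $m$ have optimal covariance $I_1^\dagger$ if $2\le m\le p-1$, and $I^\dagger$ if $m\ge p$.*
2. *Unbiased rank-breakings of order $m$ have optimal covariance $I_1^\dagger$ if $2\le m\le p-2$ and $\min_j\kappa_j\ge p+2m+2$. They have optimal covariance $I^\dagger$ if $m\ge p-1$.*

When all $\kappa_j\ge3p$, part 2 covers every order $m\ge 2$. The next result measures the jump.

**Corollary 5.** *In the setting of Theorem 4, let $\kappa_j=\kappa\ge2p$ for all $j$. At $\theta^*=0$ we have $I_1^\dagger=\rho\,I^\dagger$, where*
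$$\rho=1+\frac{\kappa(\kappa-p+1)^2}{(p-1)(\kappa-p)}\Big(\sum_{t=\kappa-p+2}^{\kappa}\frac1t\Big)^2,\qquad \frac{8p}{9}\le\rho\le p+1,$$
*and the estimator of [11] attains $I_1^\dagger$. At every $\theta^*\in\Omega_b$ there is a nonzero contrast $v\perp\mathbf 1$ with*
$$v^\top I_1^\dagger v\ \ge\ \Big(1+\frac{p-1}{(1+e^{2b})^2}\Big)\,v^\top I^\dagger v .$$

At equal utilities, the pairwise estimator of [11] is thus exactly optimal among all the rank-breakings below the threshold, on every connected comparison graph.

## 4 The Role of the Position of the Large Blocks

If no large block lies below a small one, Theorems 2 and 3 match at every $\theta^*$. This covers the top-$\ell$, bottom-$\ell$ and position-$p$ scenarios of [11].

In general the matrices $\mathcal E_j$ cannot be dropped. Take five items, block sizes $(1,2,1,1)$ and $m=2$. Let $E$ be the event that item 5 is ranked below items 3 and 4, and put
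$$\psi=\Big(\frac{\mathbb I\{B_1=\{1\}\}}{w_1}-\frac{\mathbb I\{B_1=\{2\}\}}{w_2}\Big)\mathbb I_E .$$
When item 1 or 2 is first, the last two positions determine $E$, so $\psi$ is observable. It is unbiased, since each of its two parts has mean $\mathbb P(E)/w(S)$.

Since $\psi$ does not involve $\theta_5$, we have $\mathbb E[\psi\,(s_1+s_2+s_3)_5]=0$. The coordinate $(s_1)_5$ is constant on the support of $\psi$ and contributes nothing. Now take $w=(1,2,1,1,1)$. The mean of $\mathbb I_E\,(s_3)_5$ given $R_3$ is $-1/4$ if $R_3$ is $\{3,5\}$ or $\{4,5\}$, and zero otherwise on this support. Each of these sets has probability $7/30$ given $B_1=\{1\}$, and $1/6$ given $B_1=\{2\}$. Hence
$$\mathbb E[\psi\,(s_2)_5]=-\mathbb E[\psi\,(s_3)_5]=1/180 .$$

Project the score onto the span of $\psi$ and the coordinates of $s_1+s_3$. By the proof of Theorem 3, this projection is the value at $\theta^*$ of a termwise unbiased pairwise rank-breaking. Its information exceeds $I_1$ by a nonzero rank-one matrix. A separator can therefore expose some information in a large block below it, and Theorem 2 limits how much.

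## 5 Related Work

Azari Soufiani et al. [1, 2] and Zhao and Xia [16] characterized the pairs of positions that can be used consistently, for fixed pairwise moment conditions or the Bradley–Terry likelihood. We allow arbitrary functions of any order, and we bound efficiency. Error bounds for pairwise breaking appear in [9, 11], and Han and Xu [10] prove asymptotic normality for several likelihood-based estimators. The lower bounds in [9, 11] concern unrestricted or unbiased estimators in general, so they do not separate rank-breaking from the MLE.

The closest work is the generalized rank-breaking of Khetan and Oh [12]. It keeps the exact conditional likelihood of each block of size at most $M$ and discards the other blocks, so its covariance is $I_M^\dagger$. Its terms involve all remaining items. Theorem 3 attains the same covariance with terms on $M$ items. Theorems 2 and 4 answer a question that [12] leaves untouched: whether the discarded blocks could have been broken into small unbiased comparisons instead.

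Our measure of efficiency is the standard one for estimating functions and composite likelihoods [7, 14]. Lemma 6 begins with the classical completeness argument for exponential families. Treating the other items as nuisance parameters is similar in spirit to work on fixed-effect models [3, 5]. The integral formula for the probability of an unordered top set appears in [13, 15]. Lemma 8 adapts the familiar device of separating functions of linear forms by differentiation [6].

## 6 Discussion

A tied block is almost useless to rank-breaking until the terms are about as large as the block, and then all its information becomes available. A gradual tradeoff between order and accuracy therefore requires blocks of many different sizes.

The results have four limits.

- They concern asymptotic covariance for a fixed design and exactly unbiased equations. Methods that accept a small bias are not covered.
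- They are not lower bounds on running time. The full likelihood of an ordered partition can be approximated by one-dimensional quadrature [15].
- The construction (2) is a method of moments with many terms. We do not claim that it is a convex program or that it is fast.
- We control cancellation between terms only under the hypotheses of Theorem 4. Doing so for all ordered partitions remains open.

## 7 Proofs

### 7.1 Proof of Theorem 2

Differentiating $\mathbb E_\theta\Psi=0$ gives $J=\mathbb E[\Psi s^\top]$, where $s=\sum_{j,a}s_{j,a}$. We will replace $s$ by a vector of smaller variance and use the following fact. If $\tilde s\in\mathbf 1^\perp$ has mean zero and covariance $K$, and the rank-breaking is regular, then
$$J=\mathbb E[\Psi\tilde s^\top]\quad\Longrightarrow\quad\Sigma\succeq K^\dagger. \tag{3}$$
Indeed, $K$ is invertible on $\mathbf 1^\perp$ because $J$ is, and $J^\dagger\Psi-K^\dagger\tilde s$ has covariance $\Sigma-K^\dagger$. By independence, it suffices to construct $\tilde s$ for each user and add the results.

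Let $\sigma(t)$ be the item in position $t$ of the unobserved full ranking, and let $Q_t$ be the set of items in positions $t,\dots,\kappa$. The score of the $t$-th choice is
$$u_t=e_{\sigma(t)}-\sum_{i\in Q_t}\frac{w_i}{w(Q_t)}e_i .$$
These are martingale differences with $\mathbb E[\|u_t\|^2\mid Q_t]\le1$. Write $t\in a$ when position $t$ belongs to block $a$, and let $\pi_a$ be the ordered list of the items in that block. Then $\sum_{t\in a}u_t=\nabla\log\mathbb P(\pi_a\mid R_a)$. Given $X$, the list $\pi_a$ has law $\mathbb P(\pi_a\mid R_a)/\mathbb P(B_a\mid R_a)$. Therefore
$$s_a=\mathbb E\Big[\sum_{t\in a}u_t\,\Big|\,X\Big],\qquad \mathbb E\|s_a\|^2\le k_a. \tag{4}$$

In the next two lemmas, $\psi(X;w_T)$ is a scalar function, continuous in $w_T$, with mean zero for all $w$. Block $a<r$ has size $k\ge|T|$ and occupies positions $q+1,\dots,q+k$. We put $O=S\setminus T$, so that $|O|\ge q+1$.

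**Lemma 6.** *Let $y\in(0,\infty)^O$ have distinct coordinates, and let $\tau$ be the $q$-th smallest, with $\tau=0$ if $q=0$. For $Z\subseteq T$, let $X_Z$ be the partition obtained when every $i\in Z$ with $Y_i>\tau$ is made to arrive immediately after $\tau$. Then $\mathbb E[\psi(X_Z;w_T)\mid Y_O=y]=0$.*

**Lemma 7.** *(i) For every $t\in a$, we have $\mathbb E[\psi\,w(Q_t)\,u_t]=0$. (ii) If $a=1$, then $\mathbb E[\psi\mid B_1]=0$.*

Define
$$\tilde s=\sum_{a\text{ small}}s_a+\sum_{a\text{ large}}\ \sum_{t\in a}\Big(1-\frac{w(Q_t)}{\mathbb E\,w(Q_t)}\Big)u_t .$$
Apply Lemma 7(i) to each coordinate of each term of $\Psi$. Together with (4), this gives $\mathbb E[\Psi\tilde s^\top]=\mathbb E[\Psi s^\top]$. The summands of $\tilde s$ are martingale differences over disjoint ranges of positions. Its covariance is therefore this user's share of $I_{m-1}$ plus a matrix $\mathcal E\succeq0$ with
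$$\operatorname{Tr}\mathcal E\le\sum_{t=1}^{p}\frac{\operatorname{Var}w(Q_t)}{(\mathbb E\,w(Q_t))^2}.$$
This vanishes at $\theta^*=0$.

The Efron–Stein inequality [4, Theorem 3.1] states that a square-integrable function $f$ of independent variables satisfies $\operatorname{Var}f\le\frac12\sum_i\mathbb E(f-f^{(i)})^2$, where $f^{(i)}$ has the $i$-th variable resampled. Resampling $Y_i$ changes $Q_t$ only if $i$ enters or leaves it, which has probability at most $2\mathbb P(i\in Q_t)$. In that case one item of $Q_t$ is exchanged for another. Thus
$$\operatorname{Var}w(Q_t)\le(e^b-e^{-b})^2|Q_t|,\qquad \mathbb E\,w(Q_t)\ge e^{-b}|Q_t| .$$
Since $|Q_t|=\kappa-t+1$, we obtain
$$\operatorname{Tr}\mathcal E\le(e^{2b}-1)^2\sum_{t=1}^p\frac1{\kappa-t+1}\le(e^{2b}-1)^2\log\frac{\kappa}{\kappa-p}.$$
Now (3) gives the matrix bound. The trace bound follows from (4) and $\operatorname{Tr}K^\dagger\ge(d-1)^2/\operatorname{Tr}K$.

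Finally, suppose that the large blocks are $1,\dots,a_0$. By Lemma 7(ii), each term has mean zero for all $w$ given $B_1$. With $B_1$ and its weights fixed, it is an unbiased term on at most $m$ items for the PL model on $R_2$. Iterating gives $\mathbb E[\Psi\mid B_1,\dots,B_{a_0}]=0$. Hence $\Psi$ is uncorrelated with $s_1,\dots,s_{a_0}$, and we may take $\tilde s=\sum_{a\text{ small}}s_a$. ∎

#### 7.1.1 Proof of Lemma 6

Fix $w_T$ and let $g(y)=\mathbb E[\psi\mid Y_O=y]$. This bounded function does not depend on $w_O$. Unbiasedness says that $\int g(y)e^{-\langle w_O,y\rangle}dy=0$ for all positive $w_O$. By uniqueness of the Laplace transform, $g=0$ almost everywhere. By continuity, $g=0$ at every $y$ with distinct coordinates.

For $z>0$, let $y^z$ be obtained by adding $z$ to every coordinate of $y$ larger than $\tau$. Given $Y_O=y^z$, an item of $T$ that arrives in $(\tau,\tau+z]$ is preceded by exactly $q$ items of $O$ and at most $k-1$ items of $T$. It lies in block $a$, so the order of such items does not affect $X$.

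An item $i\in T$ that has not arrived by time $\tau$ arrives in this interval with probability $1-e^{-w_iz}$. Otherwise its exponential clock restarts at $\tau+z$. Writing $g_Z(y)$ for the expectation in the lemma, we get
$$0=g(y^z)=\sum_{Z\subseteq T}g_Z(y)\prod_{i\in Z}(1-e^{-w_iz})\prod_{i\in T\setminus Z}e^{-w_iz}\qquad\text{for all }z>0 .$$
The $2^{|T|}$ products span the same space as the functions $e^{-w(C)z}$, $C\subseteq T$. They are linearly independent when the subset sums of $w_T$ are distinct, and then every $g_Z(y)$ is zero. Continuity in $w_T$ gives the general case. ∎

#### 7.1.2 Proof of Lemma 7

For (ii), fix a $k$-set $A$ and apply Lemma 6 with $q=0$ and $Z=A\cap T$. Let $y_i\downarrow0$ for $i\in A\setminus T$, and integrate the other coordinates of $y$ against their exponential laws. The resulting partition has first block $A$, and the other items follow the PL model. This is the law of $X$ given $B_1=A$.

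For (i), fix an item $i$. If it is ranked below position $t$, move it up to position $t$ and preserve the order of the other items. The resulting partition $X^{(i)}$ is the same for every $t\in a$. The modified ranking has density
$$\mathbb I\{i\notin Q_t\}+\frac{w(Q_t)}{w_i}\mathbb I\{\sigma(t)=i\}=1+\frac{w(Q_t)}{w_i}(u_t)_i$$
with respect to the PL law. It therefore suffices to show that $\mathbb E\,\psi(X^{(i)})=0$.

Suppose that $i\in T$, and take $Z=\{i\}$ in Lemma 6. If $Y_i<\tau$, then $i$ is already in block $a$ or above. Otherwise it is moved up to a position in block $a$. In both cases $X_Z=X^{(i)}$, and the claim follows.

Suppose that $i\in O$. If $q=0$, let $y_i\downarrow0$ in $g(y)=0$. If $q\ge1$, condition on $Y_O=y$, and let $\tau'$ be the $q$-th smallest time in $O-i$. When $y_i<\tau'$, item $i$ has position at most $q+k$. Then $X^{(i)}=X$, and the conditional mean is $g(y)=0$.

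When $y_i>\tau'$, let $X^-$ and $X^+$ be the partitions in which $i$ arrives just before and just after $\tau'$. Both $\psi(X^-)$ and $\psi(X^+)$ have conditional mean zero, since these means are limits of $g$. Let $L$ be the number of items of $T$ that arrive before $\tau'$. The two moves put $i$ in positions $q+L$ and $q+L+1$. Hence $X^-=X^{(i)}$ if $L\ge1$, and $X^+=X^{(i)}$ if $L\le k-1$.

Put $c=\mathbb E[\psi(X^+)-\psi(X^-)\mid y,\,L=0]$. Then
$$\mathbb E[\psi(X^{(i)})\mid y]=e^{-w(T)\tau'}c,\qquad 0=e^{-w(T)\tau'}c+\mathbb E\big[(\psi(X^+)-\psi(X^-))\,\mathbb I\{L=k\}\mid y\big].$$
By memorylessness, $c$ depends on $y$ only through the ordered list of the first $q$ items of $O-i$ and the differences $y_l-\tau'$ for its later items. Hold these fixed and let $\tau'\to0$. Then $\mathbb P(L=k\mid y)\to0$, so the second identity forces $c=0$. The first identity finishes the proof. ∎

### 7.2 Proof of Theorem 3

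Condition on $R_a=R$ and put $k=k_a$. Then $B_a$ is distributed as the set of the first $k$ arrivals among fresh exponential clocks on $R$. Let $\tau$ be the time of the $k$-th arrival. For any $k$-set $U\subseteq R$ we have $\max_{i\in U}Y_i\ge\tau$, and memorylessness gives
$$\mathbb E\Big[\max_{i\in U}Y_i-\tau\,\Big|\,B_a\Big]=\mu(U\setminus B_a).$$
Thus $\mathbb E\,\phi_U(B_a)=\mathbb E\,\tau>0$ for every $U$, and (2) is unbiased.

Any two $k$-sets are joined by a sequence of single exchanges. A combination of the $\phi_U$ whose coefficients sum to zero is therefore a combination of differences $\phi_U-\phi_{U'}$ with $|U\cup U'|=k+1$. Each difference has mean zero given $R_a$. This is the termwise unbiased form.

We next show that, for each $w$, the $\phi_U$ form a basis of the functions on $k$-subsets of $R$. Their number equals the dimension, so it suffices to prove independence. Suppose that $H=\sum_Uc_U\phi_U$ vanishes on all $k$-sets. Taking expectations gives $\sum_Uc_U=0$.

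For nonempty $W$, conditioning on the first arrival gives $\sum_{i\in W}w_i(\mu(W)-\mu(W-i))=1$. Apply this with $W=U\setminus B$. For every $B\subseteq R$, we obtain
$$\sum_{i\in R\setminus B}w_i\big(H(B+i)-H(B)\big)=\sum_{U\not\subseteq B}c_U=-\sum_{U\subseteq B}c_U. \tag{5}$$
The right side is zero when $|B|<k$. Downward induction shows that $H$ vanishes on all sets of size at most $k$. Since $H$ is a multilinear polynomial of degree at most $k$ in the indicator vector of $B$, it vanishes identically. Taking $B=U$ in (5) gives $c_U=0$.

We can now expand the block score at $\theta^*$ as $s_a=\sum_Uc_{a,U}(R)\,\phi_U(B_a;w^*)$. The coefficients are unique, lie in $\mathbf 1^\perp$, and are smooth in $\theta^*$. They sum to zero because $s_a$ has conditional mean zero. With this choice, the value of $\Psi$ at $\theta^*$ is the sum of the scores of the blocks of size at most $M$. Hence $J=\mathbb E[\Psi s^\top]=\mathbb E[\Psi\Psi^\top]=I_M$, and $\Sigma=I_M^\dagger$. ∎

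### 7.3 Proof of Theorem 4

Here $I_M=I_1$ for $1\le M\le p-2$, and $I_M=I$ for $M\ge p-1$. Both are invertible on $\mathbf 1^\perp$, since any two offered items lie together in $R_2$ with positive probability and the graph is connected. Theorem 3 gives all the attainability claims. The bound $\Sigma\succeq I^\dagger$ is (3) with $\tilde s=s$, and Theorem 2 gives the other lower bound in part 1.

It remains to treat unbiased rank-breakings with $m\le p-2$ and $\kappa\ge p+2m+2$. We show that
$$\mathbb E[\Psi\mid B_1]=0. \tag{6}$$
Then (3), with $\tilde s$ the sum of the separator scores, proves the theorem.

Work on $(0,\infty)^S$ and write $\partial_V=\prod_{i\in V}\partial/\partial w_i$. Call a smooth function *$m$-local* if it is annihilated by $\partial_V$ for every $(m+1)$-set $V$. Each coordinate of $\Psi(X;\cdot)$ is $m$-local. We use two lemmas.

**Lemma 8.** *Let $G_C$ be smooth functions indexed by distinct sets $C\subseteq S$ with $|C|\ge2m+3$. Suppose that each $w(C)G_C$ is $(m+1)$-local and that $\sum_CG_C=0$. Then each $G_C$ is $m$-local.*

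**Lemma 9.** *Let $m<k\le|S|$, and let $H(B)$, for $B\subseteq S$ with $|B|\le k$, be $m$-local functions that satisfy*
$$\sum_{i\notin B}w_i\big(H(B+i)-H(B)\big)=0\qquad\text{whenever }|B|<k. \tag{7}$$
*Then $H(B)=H(\emptyset)$ for all $|B|\le k$.*

Fix a coordinate of $\Psi$, and write $\Psi(R,i;w)$ for its value when $R_2=R$ and the separator is $i$. Here $|R|=\kappa-p+1\ge2m+3$. The function
$$f(R)=\sum_{i\in R}w_i\Psi(R,i;w)=w(R)\,\mathbb E[\Psi\mid R_2=R]$$
is $(m+1)$-local.

For $|B|\le k=p-1$, let $H(B)$ be the mean of $\Psi$ given that the first $|B|$ positions hold the set $B$. Conditioning on the next choice gives (7). Given this first set $B$, the probability that $R_2=R$, for $R\subseteq S\setminus B$, is
$$\int_0^\infty w(R)e^{-w(R)z}\prod_{i\in S\setminus(B\cup R)}(1-e^{-w_iz})\,dz=w(R)\sum_{R\subseteq C\subseteq S\setminus B}\frac{(-1)^{|C\setminus R|}}{w(C)}.$$
Consequently
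$$H(B)=\sum_{\substack{C\subseteq S\setminus B\\ |C|\ge\kappa-k}}G_C,\qquad G_C=\frac{(-1)^{|C|-\kappa+k}}{w(C)}\sum_{\substack{R\subseteq C\\|R|=\kappa-k}}f(R).$$
Unbiasedness says that $H(\emptyset)=\sum_CG_C=0$. By Lemma 8, every $G_C$, and hence every $H(B)$, is $m$-local. By Lemma 9, all $H(B)$ vanish. The case $|B|=k$ is (6). ∎

#### 7.3.1 Proof of Lemma 8

Fix $C$. Our functions are not defined on the hyperplane $w(C)=0$, so we first need a substitute for the notion of having no pole there.

Let $\mathcal K$ be the space of smooth $F$ with $(\partial_C)^NF=0$ for some $N$. It is closed under differentiation and, by the Leibniz rule, under multiplication by polynomials. Let $\mathcal N$ consist of the smooth $G$ such that $\Pi G\in\mathcal K$ for some polynomial $\Pi$ not divisible by $w(C)$. Since $w(C)$ is irreducible, $\mathcal N$ is a vector space. It is closed under differentiation, because
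$$\Pi^2\partial_iG=\Pi\,\partial_i(\Pi G)-(\partial_i\Pi)\,\Pi G.$$

For $C'\ne C$, the function $w(C')G_{C'}$ is annihilated by $\partial_C$, so $G_{C'}\in\mathcal N$. Hence $G_C=-\sum_{C'\ne C}G_{C'}\in\mathcal N$.

*Claim A. Let $e\ge1$ be an integer, and let $c$ be smooth and independent of $w_i$ for some $i\in C$. If $c/w(C)^e\in\mathcal N$, then $c=0$.*

Choose $\Pi$ and $N$ with $(\partial_C)^N(\Pi c\,w(C)^{-e})=0$. Expand by the Leibniz rule and multiply by $w(C)^{e+N|C|}$. The result has the form $\alpha\Pi c+w(C)P=0$, where $\alpha$ is a nonzero constant and $P$ is polynomial in $w_i$. With the other variables fixed, this is a polynomial identity in $w_i$, so we may substitute $w_i=-w(C-i)$. The substitution leaves $\Pi$ a nonzero polynomial in the other variables. Thus $c$ vanishes on a dense set, and so everywhere.

*Claim B. Let $\nu\ge0$, let $A\subseteq C$ have $|A|\ge2\nu+1$, and let $G\in\mathcal N$. If $\partial_U(w(C)G)=0$ for all $(\nu+1)$-sets $U\subseteq A$, then $\partial_VG=0$ for all $\nu$-sets $V\subseteq A$.*

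We use induction on $\nu$, and first show that $\partial_VG$ does not depend on $V$. This is trivial for $\nu=0$. For $\nu\ge1$, take distinct $i,i'\in A$ and put $G'=(\partial_i-\partial_{i'})G\in\mathcal N$. Then $w(C)G'=(\partial_i-\partial_{i'})(w(C)G)$. The induction hypothesis therefore applies to $G'$, with $\nu-1$ and $A\setminus\{i,i'\}$. It gives $\partial_{V'+i}G=\partial_{V'+i'}G$ for every $(\nu-1)$-subset $V'$ of that set. Hence all the $\partial_VG$ equal one function $\gamma\in\mathcal N$.

For a $(\nu+1)$-set $U\subseteq A$ and $i\in U$, we now have
$$0=\partial_U(w(C)G)=w(C)\,\partial_i\gamma+(\nu+1)\gamma .$$
So $w(C)^{\nu+1}\gamma$ is independent of $w_i$, and Claim A gives $\gamma=0$.

To finish, let $V\subseteq S$ have $m+1$ elements. Apply Claim B with $A=C$, $\nu=|V\cap C|$ and $G=\partial_{V\setminus C}G_C$. Its hypotheses hold because $w(C)G_C$ is $(m+1)$-local and $|C|\ge2m+3$. We conclude that $\partial_VG_C=0$. ∎

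#### 7.3.2 Proof of Lemma 9

We use the following form of Gottlieb's theorem on inclusion matrices [8]. Let $t_0\le t\le|Z|-t_0$. If a real function on the $t_0$-subsets of $Z$ sums to zero inside every $t$-subset, then it is zero.

For disjoint sets $D,T,B$ with $|D|+|B|\le k$, define
$$\xi(D,T,B)=\partial_{D\cup T}\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}H(D\cup B'),\qquad V=D\cup T\cup B .$$
By locality, $\xi(D,T,B)=0$ when $|D|+|T|>m$.

Suppose that $|D|+|B|<k$. Take (7) at $D\cup B'$, form the same alternating sum over $B'$, and apply $\partial_{D\cup T}$. Item $i$ contributes as follows.

- If $i\in D$, it contributes nothing.
- If $i\in B$, it contributes $-w_i\,\xi(D,T,B)$.
- If $i\notin V$, it contributes $w_i\,\xi(D,T,B+i)$.
- If $i\in T$, the product rule gives $\xi(D,T-i,B+i)+w_i\,\xi(D+i,T-i,B)-w_i\,\xi(D,T,B)$.

Therefore
$$w(T\cup B)\,\xi(D,T,B)=\sum_{i\in T}\xi(D,T-i,B+i)+\sum_{i\in T}w_i\,\xi(D+i,T-i,B)+\sum_{i\notin V}w_i\,\xi(D,T,B+i). \tag{8}$$

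We claim that $\xi(D,T,B)=0$ whenever $|V|>m$. Suppose otherwise. Among the triples with $\xi\not\equiv0$, choose one with $|V|$ maximal and, subject to this, $|D|$ maximal. For all triples with this $V$ and this $D$, the last two sums in (8) vanish. Put
$$Z=V\setminus D,\qquad t_0=\max(|V|-k,0),\qquad t=m+1-|D|,$$
and let $\gamma(T')=\xi(D,T',Z\setminus T')$ for $T'\subseteq Z$ with $|T'|\ge t_0$. Our nonzero triple has $t_0\le|T|<t\le|Z|$.

For $|T'|>t_0$, equation (8) reads $w(Z)\gamma(T')=\sum_{i\in T'}\gamma(T'-i)$. Iterating it gives
$$\gamma(T')=\frac{(|T'|-t_0)!}{w(Z)^{|T'|-t_0}}\sum_{T_0\subseteq T',\ |T_0|=t_0}\gamma(T_0). \tag{9}$$
By locality, the left side vanishes when $|T'|=t$. Moreover $t_0+t\le|Z|$. This is clear if $t_0=0$, and otherwise $t_0+t=|Z|+m+1-k\le|Z|$. Gottlieb's theorem, applied at each $w$, shows that $\gamma$ vanishes on all $t_0$-sets. By (9), $\gamma(T)=0$, which is a contradiction.

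In particular, $\xi(\emptyset,\emptyset,B)=0$ when $|B|=k$. Equation (8) with $D=T=\emptyset$ and downward induction extend this to every nonempty $B$ with $|B|\le k$. Möbius inversion gives $H(B)=\sum_{B'\subseteq B}\xi(\emptyset,\emptyset,B')=H(\emptyset)$. ∎

### 7.4 Proof of Corollary 5

We first prove (1). Let $\theta^*=0$, $k=k_a$, $K=|R_a|$ and $h=\sum_{t=K-k+1}^K1/t$. By (4), the coordinates of $s_a$ equal $-h$ on $R_{a+1}$ and vanish outside $R_a$. They sum to zero, so by symmetry they equal $h(K-k)/k$ on $B_a$. Thus $\|s_a\|^2=\iota(k,K)$. The matrix $\mathbb E[s_as_a^\top]$ is supported on $S$, is invariant under permutations of $S$, and annihilates $\mathbf 1$. Its trace therefore determines it, which gives (1).

It follows that $I=\rho I_1$ with
$$\rho=1+\frac{\iota(p-1,\kappa)}{\iota(1,\kappa-p+1)},\qquad \iota(1,\kappa-p+1)=\frac{\kappa-p}{\kappa-p+1}.$$
This is the stated formula. By (4), $\iota(p-1,\kappa)\le p-1$, so $\rho\le p+(p-1)/(\kappa-p)\le p+1$.

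For the lower bound, put $x=(p-2)/\kappa\le1/2$. By Jensen's inequality, the harmonic sum in $\rho$ is at least $(p-1)/(\kappa(1-x/2))$. Also $(\kappa-p+1)^2\ge(\kappa-p)(\kappa-p+2)$. Hence
$$\rho-1\ge(p-1)\frac{1-x}{(1-x/2)^2}\ge\frac89(p-1).$$

At $\theta^*=0$, the gradient of the objective in [11] is a constant multiple of $\sum_j\sum_{i\in R_{j,2}}(e_{\sigma_j(p)}-e_i)$, and hence of $\sum_js_{j,2}$. Its estimator therefore has covariance $I_1^\dagger$.

For general $\theta^*\in\Omega_b$, equation (4) and $|B_1|\le|R_2|$ give
$$\sum_{i\in B_1}(s_1)_i=-\sum_{i\in R_2}(s_1)_i=w(R_2)\,\mathbb E\Big[\sum_{t<p}\frac1{w(Q_t)}\,\Big|\,X\Big]\ge(p-1)\frac{w(R_2)}{w(S)}\ge\frac{p-1}{1+e^{2b}} .$$
By Cauchy–Schwarz, $\|s_1\|^2\ge(p-1)/(1+e^{2b})^2$, whereas $\mathbb E\|s_2\|^2\le1$. Thus $\operatorname{Tr}I\ge\rho_b\operatorname{Tr}I_1$ with $\rho_b=1+(p-1)/(1+e^{2b})^2$. If the required contrast did not exist, we would have $I_1^\dagger\prec\rho_bI^\dagger$ on $\mathbf 1^\perp$. This implies $I\prec\rho_bI_1$ there, contradicting the trace inequality. ∎
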